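# Correcting Attrition Bias When Nonresponse Has Two Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighting (IPW) and changes-in-changes (CiC) each correct attrition bias when all nonresponse is of one kind. We ask what a randomized experiment reveals when one cause of nonresponse is ignorable given the baseline outcome, another satisfies the CiC time-invariance condition, and the cause is not recorded. We assume continuous outcomes with finite means, and a response rate given the baseline outcome that is bounded away from zero. When the outcomes have a positive, square-integrable copula density, every positive response probability is the product of one factor of each kind, uniquely up to scale. The two-cause model requires only that both factors be probabilities. We derive its sharp identified set and explicit sharp bounds on quantile treatment effects. The bounds on the average treatment effect are finite even for unbounded outcomes and involve no sensitivity parameter. Under a mean-reversion condition on the observed data, they are attained by threshold rules. Without that condition, we give explicit bounds whose excess width is of second order in the largest conditional attrition rate. Threshold rules fail for sufficiently persistent Gaussian outcomes.

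## 1 Introduction

Participants leave a study for different reasons. Some move away, others stay but decline the interview, and the researcher seldom knows who did which. Yet the usual point corrections place one restriction on all of them. IPW on the baseline outcome requires response to be ignorable given that outcome. The CiC correction of Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra (2022, henceforth GHKO) builds on Athey and Imbens (2006). It requires the unobservable behind the outcome to have a time-invariant distribution among respondents and among attritors.

GHKO allow response to be the product of a staying indicator and a willingness indicator, provided that their determinants jointly satisfy time invariance. They also point out that response driven by the baseline outcome generally violates this condition. We ask what can be learned when there is one cause of each kind, so that in general neither correction is valid.

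Our approach is to reweight respondents by a function of the baseline outcome and then apply CiC. Both existing corrections are special cases. Throughout, treatment is randomized, outcomes are continuous with finite means, and the response rate given the baseline outcome is bounded away from zero.

We first show that this family of corrections is exhaustive. If the response probability is positive and the outcomes have a positive, square-integrable copula density, exactly one weight function, up to scale, recovers the follow-up distribution. Equivalently, the response probability splits uniquely into an ignorable factor and a time-invariant factor (Proposition 1). The two-cause model is the inequality that lets both factors be probabilities. It is therefore much weaker than either assumption alone. When the copula density is bounded above and away from zero, the model contains every mechanism sufficiently close to completely random attrition, however it depends on the missing outcome (Corollary 1).

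The model is nevertheless informative. We characterize its sharp identified set, allowing ranks to differ between the two potential outcomes, and solve for the quantile bounds (Propositions 2 and 3). The average treatment effect (ATE) is harder, because different quantiles are made extreme by different mixtures of causes. We give explicit ATE bounds that are sharp up to a second-order term (Proposition 4). Under a mean-reversion condition, we reduce the exact bounds to one-dimensional searches (Proposition 5). This condition cannot be dropped, even for Gaussian outcomes (Proposition 6).

The paper contributes to the literature on missing data with several causes (Harel and Schafer, 2009). The closest work is Rubinstein et al. (2024), who study an unobserved mixture of ignorable and informative missingness. They leave the informative cause unrestricted, obtain worst-case bounds for bounded outcomes, and narrow them with sign restrictions or sensitivity parameters. We borrow their mixture structure and impose GHKO's condition on the informative cause. Other models that nest ignorability rely on refreshment samples (Hirano et al., 2001; Franguridi et al., 2025) or on normality and a sensitivity parameter (Little, 1994).

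A second literature brackets treatment effects between difference-in-differences and lagged-outcome adjustment when one of the competing assumptions holds (Angrist and Pischke, 2009; Ding and Li, 2019; Park and Sasaki, 2024). A recent preprint (arXiv:2612.19704) also discusses selection through both channels with an additive unit effect. Our model is nonseparable, our main results do not restrict the direction of selection, and the truth need not lie between the two corrections.

Section 2 presents the model and the identification results. Section 3 compares them with existing methods, Section 4 works through a Gaussian illustration, and Section 5 concludes. Proofs are collected in Appendix A.

## 2 Attrition Corrections with Two Causes of Nonresponse

### 2.1 Model and Parameters of Interest

Let $G\in\{0,1\}$ denote the treatment arm. The baseline outcome $Y_0$ is always observed. The follow-up outcome $Y_1=Y_1(G)$ is observed when $R=R(G)$ equals one, where

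$$R(d)=S(d)\,W(d),\qquad d=0,1.$$

The binary variables $S(d)$ and $W(d)$ may be read as staying and being willing to respond. Neither is recorded. The variables $Y_0$, $Y_1(0)$ and $Y_1(1)$ have continuous distribution functions, so the ranks $U_0=F_{Y_0}(Y_0)$ and $U_1(d)=F_{Y_1(d)}(Y_1(d))$ are uniform. The parameters of interest are

$$\text{ATE}=E[Y_1(1)-Y_1(0)],\qquad \text{QTE}(t)=F_{Y_1(1)}^{-1}(t)-F_{Y_1(0)}^{-1}(t).$$

**Assumption 1 (Random Assignment).** $0<P(G=1)<1$ and $\big(Y_0,\{Y_1(d),S(d),W(d)\}_{d=0,1}\big)\perp G$.

**Assumption 2 (Two Causes).** For $d=0,1$:

1. $U_0\mid S(d)\overset{d}{=}U_1(d)\mid S(d)$.
2. $W(d)\perp Y_1(d)\mid Y_0,\,S(d)=1$.

With $S\equiv1$, Assumption 2 is ignorability given the baseline outcome. With $W\equiv1$, it is GHKO's time-invariance condition written in ranks. Both causes may depend on treatment in any way. Unlike GHKO, we do not require $U_1(0)=U_1(1)$. Our bounds remain valid under that extra restriction, but we claim sharpness only without it.

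From here on we work within one arm and suppress its index when possible. Let $F$ be the distribution function of $Y_1$ in that arm. The data identify

$$p(u)=P(R=1\mid U_0=u),\qquad K(y\mid u)=P(Y_1\le y\mid U_0=u,R=1),$$

as well as the mean $m(u)$ of $K(\cdot\mid u)$. The IPW correction is $F_{\rm IPW}(y)=\int_0^1K(y\mid u)\,du$, with quantile function $Q_{\rm IPW}$ and mean $\theta_{\rm IPW}$.

**Assumption 3 (Regularity).** In each arm, $p(u)\ge\underline p>0$. The distribution $F_{\rm IPW}$ has a finite mean and a density $f_{\rm IPW}$ that is positive on an open interval $\mathbb Y$ and zero elsewhere.

For a positive integrable function $s$ on $(0,1)$, define

$$H_s(t)=\int_0^ts(u)\,du,\qquad L_s(y)=\int_0^1s(u)K(y\mid u)\,du,\qquad F_s=H_s^{-1}\circ L_s.\tag{1}$$

The measures $dL_s$ and $dF_{\rm IPW}$ have the same null sets. Hence $F_s$ is a continuous distribution function that is strictly increasing on $\mathbb Y$. Denote its quantile function by $Q_s$.

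Up to a common constant, $H_s$ and $L_s$ are the distribution functions of $U_0$ and $Y_1$ among respondents weighted by $s(U_0)/p(U_0)$. So $F_s$ is the CiC correction computed from reweighted respondents. The choice $s=p$ gives GHKO's correction, and $s\equiv1$ gives $F_{\rm IPW}$.

#### 2.1.1 The Two Causes and Response Models

We first examine how restrictive Assumption 2 is. Suppose that $(U_0,U_1)$ has a density $c$, and let

$$r(u,v)=P(R=1\mid U_0=u,U_1=v).$$

Call a nonnegative function $r_S(u,v)$ *balanced* if $r_S\,c$ is integrable and its two marginals coincide. Since both ranks are uniform, Assumption 2.1 says exactly that $P(S=1\mid U_0=u,U_1=v)$ is balanced.

**Proposition 1 (Factorization of Response).** *Suppose that Assumptions 1 and 3 hold, that $c$ and $r$ are positive almost everywhere, and that $\iint c^2<\infty$.*

1. *There is a positive integrable $s$ with $F_s=F$. It is unique up to scale.*
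2. *There is a factorization $r(u,v)=r_W(u)\,r_S(u,v)$ with $r_S$ balanced. It is unique up to moving a constant between the factors, and $r_W=p/s$.*
3. *The distribution of $(Y_0,Y_1,R)$ in the arm can be generated under Assumption 2 if and only if $\|r_W\|_\infty\|r_S\|_\infty\le1$.*

The function $s$ is the stationary density of the Markov chain that moves ranks as they move among respondents. The proposition implies that Assumption 2 covers mechanisms that do not appear to have two causes.

**Example 1.** Let $c$ be symmetric, positive and square-integrable. Let response depend only on the follow-up outcome, so that $r(u,v)=b(v)$ with $b$ bounded away from zero. This is selection of the Hausman and Wise (1979) type, and a smooth version of GHKO's Example 3, where their correction fails.

The factors are $r_W(u)=1/b(u)$ and $r_S(u,v)=b(u)b(v)$. Thus CiC becomes exact once respondents are weighted in proportion to $b(U_0)$. Assumption 2 holds if and only if $(\operatorname{ess\,sup}b)^2\le\operatorname{ess\,inf}b$. For instance, it holds for every $b$ with values in $[0.81,0.90]$. $\square$

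**Corollary 1.** *Suppose that Assumptions 1 and 3 hold, that $c$ is bounded, and that $c\ge\delta>0$. Suppose further that $0<r_-\le r\le r_+$, and let $\Gamma=r_+/r_-$. Then the distribution of $(Y_0,Y_1,R)$ can be generated under Assumption 2 whenever*

$$r_+\Gamma^2(\Gamma-1+\delta)\le1-\Gamma(1-\delta).$$

The inequality is strict when $\Gamma=1$ and $r_+<1$. The model therefore contains a uniform neighborhood of every constant response probability $r_0\in(0,1)$.

Neither cause alone has this property. For any small $\eta\neq0$, the mechanism $r=r_0+\eta v$ is not ignorable. It is not balanced either, since $E[r(U_0,U_1)(U_1-U_0)]=\eta E[(U_1-U_0)^2]/2\ne0$.

### 2.2 Identification Results

The remaining results do not require a copula density. Let $\mathcal S$ be the set of measurable functions $s$ with $p\le s\le1$.

**Proposition 2 (Sharp Identified Set).** *Suppose that Assumptions 1–3 hold. In each arm, $F=F_s$ with $s(u)=P(S=1\mid U_0=u)$. The sharp identified set for $(F_{Y_1(0)},F_{Y_1(1)})$ is the Cartesian product of the two arms' sets $\{F_s:s\in\mathcal S\}$.*

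The only missing information is how the attrition rate at each baseline rank divides between the causes. A part $1-s(u)$ is due to $S$, and the remainder $s(u)-p(u)$ is due to $W$.

**Remark 1 (Recorded Reasons).** If $S$ is recorded for a random subsample of attritors, then $s$ is identified. Equation (1) then point-identifies the ATE and every QTE, without any follow-up outcome for attritors.

#### 2.2.1 Identification Results for Quantile Treatment Effects

The quantile $Q_s(t)$ is the unique $y\in\mathbb Y$ at which

$$J_s(t,y):=H_s(t)-L_s(y)=\int_0^ts(u)\,[1-K(y\mid u)]\,du-\int_t^1s(u)K(y\mid u)\,du\tag{2}$$

vanishes. At that point, the weighted mass of respondents crossing the quantile upward equals the mass crossing it downward. This suggests the *threshold rules*

$$s_t^+(u)=\begin{cases}1,&u\le t,\\p(u),&u>t,\end{cases}\qquad\qquad s_t^-(u)=\begin{cases}p(u),&u\le t,\\1,&u>t.\end{cases}$$

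Each assigns all attritors below baseline rank $t$ to one cause and all those above it to the other.

**Proposition 3 (Sharp Bounds on the QTE).** *Suppose that Assumptions 1–3 hold, and fix $t\in(0,1)$. Let $\underline Q(t)$ and $\overline Q(t)$ be the unique solutions in $y$ of, respectively,*

$$\int_0^tp(u)[1-K(y\mid u)]\,du=\int_t^1K(y\mid u)\,du,$$

$$\int_0^t[1-K(y\mid u)]\,du=\int_t^1p(u)K(y\mid u)\,du.$$

*Then $\{Q_s(t):s\in\mathcal S\}=[\underline Q(t),\overline Q(t)]$, with endpoints attained by $s_t^-$ and $s_t^+$. With subscripts denoting arms, the sharp identified set for $\text{QTE}(t)$ is*

$$\big[\underline Q_1(t)-\overline Q_0(t),\ \overline Q_1(t)-\underline Q_0(t)\big].$$

#### 2.2.2 Identification Results for the Average Treatment Effect

The extremal rule changes with $t$, so integrating the quantile bounds need not give sharp bounds on the mean $\theta(s)=\int_0^1Q_s(t)\,dt$. Define

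$$\kappa=\frac{1-\underline p}{\underline p},\qquad D=E\left[\frac{R}{p(U_0)}\,\big|Y_1-Q_{\rm IPW}(U_0)\big|\right].$$

The identified quantity $D$ measures how far respondents move from their baseline ranks, in units of the follow-up outcome. Writing $x_+=\max\{x,0\}$, define for a function $Q$ on $(0,1)$

$$B^+(Q)=\int_0^1(1-p)(Q-m)_+\,du,\qquad B^-(Q)=\int_0^1(1-p)(m-Q)_+\,du.$$

**Proposition 4 (Bounds on the ATE).** *Suppose that Assumptions 1–3 hold.*

1. *The set $\{\theta(s):s\in\mathcal S\}$ is a compact interval $[\underline\theta,\overline\theta]$ lying within $\kappa D/2$ of $\theta_{\rm IPW}$. The sharp identified set for the ATE is $[\underline\theta_1-\overline\theta_0,\ \overline\theta_1-\underline\theta_0]$.*
2. *The endpoints satisfy*

$$B^+(\underline Q)\le\overline\theta-\theta_{\rm IPW}\le B^+(\overline Q),\qquad B^-(\overline Q)\le\theta_{\rm IPW}-\underline\theta\le B^-(\underline Q).$$

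3. *The gaps $B^+(\overline Q)-B^+(\underline Q)$ and $B^-(\underline Q)-B^-(\overline Q)$ sum to at most $(1-\underline p)^2D/\underline p$.*

Thus the explicit interval $[\theta_{\rm IPW}-B^-(\underline Q),\ \theta_{\rm IPW}+B^+(\overline Q)]$ contains the sharp one. Its excess width is of second order in $1-\underline p$.

Finding the exact endpoints means optimizing a nonlinear functional over all of $\mathcal S$. We solve this problem under a condition that involves only the observed distribution. Let $E_u$ denote expectation under $K(\cdot\mid u)$.

**Assumption 4 (Mean Reversion).** There are $0\le u_L<u_H\le1$ and constants $\beta\ge0$ and $\Lambda\ge1$, with $\beta\Lambda<\underline p$, such that:

1. For $u_L<u<u'<u_H$,
$$\int[K(y\mid u)-K(y\mid u')]_+\,dy\le\beta\,[Q_{\rm IPW}(u')-Q_{\rm IPW}(u)].$$
2. For $u_L<t<u_H$ and $y\in[\underline Q(t),\overline Q(t)]$, $\ f_{\rm IPW}(y)\le\Lambda f_{\rm IPW}(Q_{\rm IPW}(t))$.
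3. For $0<u<u_L$, $\ E_u(\overline Q(u)-Y_1)_+<\underline p\,E_u(Y_1-\overline Q(u))_+$. For $u_H<u<1$, $\ E_u(Y_1-\underline Q(u))_+<\underline p\,E_u(\underline Q(u)-Y_1)_+$.

When $K$ is stochastically increasing in $u$, the integral in part 1 equals $m(u')-m(u)$. Then $\beta$ bounds the slope of the regression of the follow-up outcome on the rescaled baseline outcome, much as in the stationarity condition of Ding and Li (2019). Part 2 limits the variation of the density within the quantile bounds. Part 3 says that individuals in the tails tend to move inward. It is vacuous when $(u_L,u_H)=(0,1)$.

**Proposition 5 (Sharp Bounds on the ATE under Mean Reversion).** *Suppose that Assumptions 1–4 hold. Every maximizer of $\theta$ over $\mathcal S$ equals some $s_t^+$ almost everywhere, and every minimizer equals some $s_t^-$. Hence*

$$\overline\theta=\max_{t\in[0,1]}\theta(s_t^+),\qquad\underline\theta=\min_{t\in[0,1]}\theta(s_t^-).$$

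*A sufficient condition for Assumption 4 is that $f_{\rm IPW}$ is log-concave and part 1 holds on $(0,1)$ with $\beta<\underline p^{\,2}$.*

## 3 Comparison with Existing Corrections and Bounds

### 3.1 IPW and CiC Corrections

Both corrections belong to the identified set, since $p$ and $1$ belong to $\mathcal S$. They bracket the truth if the two causes select in the same direction, in line with the bracketing literature cited above.

**Corollary 2.** *Suppose that Assumptions 1–3 hold and that $P(S=1\mid U_0=u)$ and $P(W=1\mid U_0=u,S=1)$ are both nondecreasing in $u$. Then $Q_p\le F^{-1}\le Q_{\rm IPW}$. The inequalities are reversed if both are nonincreasing.*

Without such a restriction, the two corrections can agree exactly and both be wrong, as Section 4 shows.

The test in GHKO's Remark 2 does not reveal a second cause. With continuous outcomes, it compares the averages of one function of $Y_0$ in the two arms. These averages are equal under Assumption 1 for any response mechanism.

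### 3.2 Bounding Approaches

The worst-case bounds of Horowitz and Manski (2000) on the ATE are infinite when the outcome is unbounded. Lee (2009) bounds the effect for always-responders and requires response to be monotone in treatment. Assumption 2.2 is the noninformative-missingness condition of Rubinstein et al. (2024), which by itself yields the worst-case bounds.

Adding Assumption 2.1 gives bounds on the population ATE of width at most $\kappa_0D_0+\kappa_1D_1$. This bound depends on observed mobility instead of the range of the outcome. The researcher does not have to specify the share of either cause.

## 4 Gaussian Illustration

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Suppose that among respondents

$$Y_1\mid U_0=u\ \sim\ N\big(\rho\,\Phi^{-1}(u),\ 1-\rho^2\big),\qquad0\le\rho<1.\tag{3}$$

Then $F_{\rm IPW}=\Phi$ and $D=2\sqrt{(1-\rho)/\pi}$.

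**Proposition 6.** *Suppose that Assumptions 1–3 and (3) hold.*

1. *If $\rho<\underline p^{\,2}$, threshold rules attain the sharp bounds.*
2. *If $p$ is constant, then $\underline\theta=-\overline\theta$ and*

$$\left|\overline\theta-\frac{(1-p)(1-\rho)}{\sqrt{2\pi}}\right|\le\frac{(1-p)^2}{p}\sqrt{\frac{1-\rho}{\pi}}.$$

3. *Fix a constant $p\in(0,1)$ and let $\rho\to1$. Then $\overline\theta/\sqrt{1-\rho}$ stays bounded away from zero and infinity, whereas $\sup_t|\theta(s_t^\pm)|=o(\sqrt{1-\rho})$. In particular, no threshold rule attains the sharp bounds when $\rho$ is close enough to one.*

If attrition is at most 12% at every baseline rank, part 1 covers all $\rho\le0.77$.

In part 2, respondents and attritors have the same baseline distribution. The uncorrected, IPW and CiC means all equal zero. Yet with $p=0.88$ and $\rho=0.5$, the sharp upper bound lies between $0.017$ and $0.031$ standard deviations. The two causes can cancel at baseline without canceling at follow-up, because the effect of selection on the baseline outcome fades while the effect of time-invariant selection persists.

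Part 3 reflects a second source of bias. The share of each cause can oscillate with the baseline outcome on the scale of a typical individual's change. An asymmetric oscillation moves quantiles more in one direction than in the other, and these shifts accumulate. At high persistence they dominate anything a threshold rule can produce.

## 5 Conclusion

Under the conditions of Proposition 1, ignorability and time invariance describe the two factors of a general response mechanism. Allowing one cause of each kind replaces two exact restrictions with one inequality and still gives finite bounds on the ATE. The quantile bounds are explicit and sharp. The ATE bounds are solved exactly under mean reversion and up to a second-order error otherwise.

We have not treated discrete outcomes or sampling inference. For study design, the results give a reason to record why participants drop out: when the recorded reasons distinguish the two causes, point identification is restored.

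## Appendix A: Proofs of the Main Results

Since $F$ is continuous, the events $\{Y_1\le y\}$ and $\{U_1\le F(y)\}$ differ by a null set. Conditioning on $Y_0$ is almost surely the same as conditioning on $U_0$.

**Proof (Proposition 1).**

*Part 1.* Let $q(u,v)=r(u,v)c(u,v)/p(u)$. This kernel is positive almost everywhere, is square-integrable, and satisfies $\int q(u,v)\,dv=1$. Among respondents weighted by $s/p$, the pair $(U_0,U_1)$ has unnormalized density $s(u)q(u,v)$. Hence

$$L_s(y)=\int_0^{F(y)}\!\!\int_0^1s(u)q(u,v)\,du\,dv.$$

Now $F_s=F$ means $L_s=H_s\circ F$, and $F$ takes every value in $(0,1)$. So $F_s=F$ if and only if

$$s(v)=\int_0^1s(u)q(u,v)\,du\quad\text{for almost every }v.\tag{4}$$

We use Jentzsch's theorem (Schaefer, 1974, Theorem V.6.6): a compact integral operator on $L^2(0,1)$ with an almost everywhere positive kernel has an eigenvalue $\lambda>0$ with an almost everywhere positive eigenfunction. The operator in (4) is Hilbert–Schmidt, hence compact. Integrating its eigenvalue equation over $v$ gives $\lambda=1$. This proves existence.

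For uniqueness, let $\Delta$ be the difference of two integrable solutions with equal integrals. Then $|\Delta(v)|\le\int|\Delta(u)|q(u,v)\,du$. Both sides have the same integral over $v$, so equality holds almost everywhere. Since $q>0$, this forces $\Delta$ to have one sign. As $\int\Delta=0$, we get $\Delta=0$.

*Part 2.* Given any factorization with $r_W>0$, put $s=p/r_W$. Then $r_S(u,v)c(u,v)=s(u)q(u,v)$, whose marginals are the two sides of (4). Thus $r_S$ is balanced exactly when $s$ is an integrable solution of (4), and part 1 applies.

*Part 3.* Under Assumption 2,

$$r(u,v)=P(W=1\mid U_0=u,S=1)\,P(S=1\mid U_0=u,U_1=v).$$

The second factor is balanced, and both are at most one. By part 2 the product of the norms is the same for every factorization, so it is at most one.

Conversely, if the product is at most one, rescale so that both factors are at most one. Draw $W$ and $S$ independently given $(U_0,U_1)$, with success probabilities $r_W$ and $r_S$. Then Assumption 2 holds, and $SW$ has conditional mean $r$. $\square$

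**Proof (Corollary 1).** Take $s$ from Proposition 1 with $\int s=1$. Let $s_-$ and $s_+$ be its essential infimum and supremum. Since $r_-\le p\le r_+$, we have $c/\Gamma\le q\le\Gamma c$, so $s_+<\infty$ by (4). Write $c=\delta+(c-\delta)$ and use $\int c(u,v)\,du=1$. Then (4) gives

$$s_+\le\Gamma[\delta+(1-\delta)s_+],\qquad s_-\ge\Gamma^{-1}[\delta+(1-\delta)s_-].$$

The hypothesis implies $\Gamma(1-\delta)<1$, and therefore

$$\frac{s_+}{s_-}\le\frac{\Gamma(\Gamma-1+\delta)}{1-\Gamma(1-\delta)}.$$

Finally, $r_W=p/s\le r_+/s_-$ and $r_S=sr/p\le\Gamma s_+$. The product of these bounds is at most one, so Proposition 1.3 applies. $\square$

**Proof (Proposition 2).** Let $s(u)=P(S=1\mid U_0=u)$. Since $R\le S$, we have $s\in\mathcal S$. By Assumption 2.2, $Y_1$ has distribution $K(\cdot\mid u)$ given $U_0=u$ and $S=1$. Using Assumption 2.1 in the third equality,

$$L_s(y)=P(S=1,Y_1\le y)=P(S=1,U_1\le F(y))=P(S=1,U_0\le F(y))=H_s(F(y)).$$

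Thus $F=F_s$.

Conversely, pick any $s\in\mathcal S$ in each arm. Draw $Y_0$ from its observed distribution. Given $U_0=u$, carry out the following steps independently for $d=0,1$, using the objects of arm $d$:

- Set $S=1$ with probability $s(u)$.
- If $S=1$, draw $Y_1$ from $K(\cdot\mid u)$. Otherwise set $Y_1=Q_s(u)$.
- Set $W=1$ with probability $p(u)/s(u)$, independently of $(S,Y_1)$.

Draw $G$ independently with its observed distribution. This construction reproduces the observed data and satisfies Assumptions 1 and 2.2.

On $\{S=0\}$ we have $F_s(Y_1)=U_0$. Also,

$$P(S=1,F_s(Y_1)\le t)=L_s(Q_s(t))=H_s(t)=P(S=1,U_0\le t).$$

Hence $F_s(Y_1)$ is uniform and $Y_1\sim F_s$. It follows that $U_1=F_s(Y_1)$ and that Assumption 2.1 holds. $\square$

**Proof (Proposition 3).** By (2), $J_{s_t^-}(t,y)\le J_s(t,y)\le J_{s_t^+}(t,y)$ for all $s\in\mathcal S$. Each of these functions is strictly decreasing in $y\in\mathbb Y$. Their zeros are $\underline Q(t)$, $Q_s(t)$ and $\overline Q(t)$, which are therefore ordered.

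For any $y$ between the bounds, $J_{s_t^-}(t,y)\le0\le J_{s_t^+}(t,y)$. Since $J$ is linear in $s$, some convex combination $s$ of the two rules has $J_s(t,y)=0$, that is, $Q_s(t)=y$. Proposition 2 gives the statement about the QTE. $\square$

The remaining proofs use the crossing probability

$$M(y)=\int_0^{F_{\rm IPW}(y)}[1-K(y\mid u)]\,du=\int_{F_{\rm IPW}(y)}^1K(y\mid u)\,du.$$

The two expressions agree by (2) with $s\equiv1$.

**Lemma 1.** *Under Assumption 3, every $s\in\mathcal S$ satisfies the following.*

1. *$|F_s(y)-t|\le|J_s(t,y)|/\underline p$ for all $y$ and all $t\in[0,1]$.*
2. *$|F_s-F_{\rm IPW}|\le\kappa M$, and $\int M(y)\,dy=D/2<\infty$.*
3. *$F_s$ has a density $f_s$. For almost every $y\in\mathbb Y$, $H_s$ has derivative $s(F_s(y))$ at $F_s(y)$, and $s(F_s(y))f_s(y)\le f_{\rm IPW}(y)$.*

**Proof (Lemma 1).** Part 1 follows from $J_s(t,y)=H_s(t)-H_s(F_s(y))$ and $s\ge\underline p$.

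For part 2, take $t=F_{\rm IPW}(y)$. Both integrals in (2) then lie in $[\underline pM(y),M(y)]$, so $|J_s(t,y)|\le(1-\underline p)M(y)$, and part 1 applies. Next, let $U$ be uniform and $Y\mid U\sim K(\cdot\mid U)$. The two expressions for $M(y)$ are $P(Q_{\rm IPW}(U)\le y<Y)$ and $P(Y\le y<Q_{\rm IPW}(U))$. Their sum integrates to $E|Y-Q_{\rm IPW}(U)|=D$, which is finite by Assumption 3.

For part 3, the increments of $F_s$ lie between $1$ and $1/\underline p$ times those of $L_s$. So $dF_s$ is equivalent to Lebesgue measure on $\mathbb Y$. The preimage under $F_s$ of a null set has $dF_s$-measure zero and is therefore null in $\mathbb Y$. Since $H_s'=s$ almost everywhere, the claim about $H_s$ follows. Differentiating $H_s\circ F_s=L_s$ gives $s(F_s)f_s=L_s'\le f_{\rm IPW}$ almost everywhere. $\square$

**Proof (Proposition 4).**

*Part 1.* We have

$$\theta(s)-\theta_{\rm IPW}=\int[F_{\rm IPW}(y)-F_s(y)]\,dy.\tag{5}$$

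By Lemma 1.2, this is at most $\kappa D/2$ in absolute value.

The set $\mathcal S$ is convex and weakly compact in $L^2(0,1)$. If $s_n\to s$ weakly, then $J_{s_n}(F_s(y),y)\to J_s(F_s(y),y)=0$. So $F_{s_n}\to F_s$ pointwise by Lemma 1.1. Dominated convergence in (5) gives $\theta(s_n)\to\theta(s)$. Hence $\theta(\mathcal S)$ is a compact interval, and Proposition 2 gives the set for the ATE.

*Part 2.* Because $L_s\circ Q_s=H_s$, the map $Q_s$ carries the measure $s(u)\,du$ to $dL_s$. Thus $\int sQ_s\,du=\int y\,dL_s(y)=\int sm\,du$. Together with $\theta_{\rm IPW}=\int m\,du$, this yields

$$\theta(s)-\theta_{\rm IPW}=\int_0^1(1-s)(Q_s-m)\,du.$$

Since $0\le1-s\le1-p$ and $Q_s\le\overline Q$, the right side is at most $B^+(\overline Q)$. Choosing $s=p$ on $\{\underline Q>m\}$ and $s=1$ elsewhere makes it at least $B^+(\underline Q)$. The argument for $\underline\theta$ is symmetric.

*Part 3.* The two gaps sum to $\int(1-p)(\overline Q-\underline Q)\,du$. By Proposition 3, every $(t,y)$ with $\underline Q(t)\le y\le\overline Q(t)$ has $t=F_s(y)$ for some $s\in\mathcal S$. It therefore satisfies $|t-F_{\rm IPW}(y)|\le\kappa M(y)$. Comparing areas gives $\int(\overline Q-\underline Q)\,du\le2\kappa\int M\,dy=\kappa D$. The claim follows from $1-p\le1-\underline p$. $\square$

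**Proof (Proposition 5).**

*Step 1: the derivative of $\theta$.* Take $s,s'\in\mathcal S$. Let $\Delta=s'-s$ and $s_\lambda=s+\lambda\Delta$ for $\lambda\in(0,1]$. Fix $y\in\mathbb Y$, and write $t=F_s(y)$ and $t_\lambda=F_{s_\lambda}(y)$. Extending (2) linearly to signed functions,

$$H_{s_\lambda}(t_\lambda)-H_{s_\lambda}(t)=-\lambda J_\Delta(t,y).\tag{6}$$

Since $|\Delta|\le1$,

$$|J_\Delta(t,y)|\le\int_0^t[1-K(y\mid u)]\,du+\int_t^1K(y\mid u)\,du\le(2+\kappa)M(y).\tag{7}$$

The last step uses Lemma 1.2: the middle expression is 1-Lipschitz in $t$ and equals $2M(y)$ at $t=F_{\rm IPW}(y)$.

It follows that $|t_\lambda-t|/\lambda\le(2+\kappa)M(y)/\underline p$, which is integrable. By Lemma 1.3, for almost every $y$ the left side of (6) equals $s(t)(t_\lambda-t)+o(\lambda)$. So $(t_\lambda-t)/\lambda\to-J_\Delta(t,y)/s(t)$.

Apply dominated convergence in (5), and then Fubini's theorem, which is justified by (7). This gives

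$$\lim_{\lambda\downarrow0}\frac{\theta(s_\lambda)-\theta(s)}{\lambda}=\int_0^1\Delta(u)\gamma_s(u)\,du,\qquad\gamma_s(u)=\int_{\mathbb Y}\frac{1\{Q_s(u)\le y\}-K(y\mid u)}{s(F_s(y))}\,dy.\tag{8}$$

*Step 2: for every $s\in\mathcal S$, $\gamma_s$ changes sign at most once.* For $u_L<u<u'<u_H$,

$$\gamma_s(u')-\gamma_s(u)=\int_{\mathbb Y}\frac{K(y\mid u)-K(y\mid u')}{s(F_s(y))}\,dy-\int_{Q_s(u)}^{Q_s(u')}\frac{dy}{s(F_s(y))}.$$

By Assumption 4.1, the first integral is at most $(\beta/\underline p)[Q_{\rm IPW}(u')-Q_{\rm IPW}(u)]$. By Lemma 1.3, Proposition 3 and Assumption 4.2, the second is at least

$$\int_{Q_s(u)}^{Q_s(u')}\frac{f_s(y)}{f_{\rm IPW}(y)}\,dy=\int_u^{u'}\frac{dt}{f_{\rm IPW}(Q_s(t))}\ge\int_u^{u'}\frac{dt}{\Lambda f_{\rm IPW}(Q_{\rm IPW}(t))}=\frac{Q_{\rm IPW}(u')-Q_{\rm IPW}(u)}{\Lambda}.$$

Since $\beta\Lambda<\underline p$, the function $\gamma_s$ is strictly decreasing on $(u_L,u_H)$.

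Next, split the integral defining $\gamma_s(u)$ at $Q_s(u)$. Using $1\le1/s\le1/\underline p$ and $\underline Q\le Q_s\le\overline Q$,

$$E_u(Y_1-\overline Q(u))_+-\frac{E_u(\overline Q(u)-Y_1)_+}{\underline p}\le\gamma_s(u)\le\frac{E_u(Y_1-\underline Q(u))_+}{\underline p}-E_u(\underline Q(u)-Y_1)_+.$$

By Assumption 4.3, $\gamma_s$ is positive below $u_L$ and negative above $u_H$. Hence there is $t^*\in[0,1]$ such that $\gamma_s>0$ almost everywhere below $t^*$ and $\gamma_s<0$ almost everywhere above it.

*Step 3: extremizers.* Let $s$ be a maximizer, which exists by Proposition 4. Take $s'=s_{t^*}^+$. Then $\Delta\ge0$ below $t^*$ and $\Delta\le0$ above it, so $\Delta\gamma_s\ge0$. Optimality requires the derivative in (8) to be nonpositive. Thus $\Delta=0$ almost everywhere. For a minimizer, the same argument applies with $s'=s_{t^*}^-$.

*Step 4: the log-concave case.* The function $I=f_{\rm IPW}\circ Q_{\rm IPW}$ is positive on $(0,1)$. It is concave because its derivative $(\log f_{\rm IPW})'\circ Q_{\rm IPW}$ is nonincreasing.

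Let $y\in[\underline Q(t),\overline Q(t)]$, so that $y=Q_s(t)$ for some $s\in\mathcal S$. Put $v=F_{\rm IPW}(y)$. Then $t\ge H_s(t)=L_s(y)\ge\underline pv$. The same argument for the upper tails gives $1-t\ge\underline p(1-v)$. By concavity,

$$I(t)\ge\min\left\{\frac tv,\frac{1-t}{1-v}\right\}I(v)\ge\underline p\,I(v).$$

So Assumption 4.2 holds with $\Lambda=1/\underline p$, and $\beta\Lambda<\underline p$ becomes $\beta<\underline p^{\,2}$. $\square$

**Proof (Corollary 2).** Suppose that $h=s'/s$ is nondecreasing. By (2), $J_{s'}(t,y)\le h(t)J_s(t,y)$. Setting $y=Q_s(t)$ shows that $Q_{s'}(t)\le Q_s(t)$. Apply this to the pairs $(1,s)$ and $(s,p)$, where $s$ is as in Proposition 2 and $p/s=P(W=1\mid U_0,S=1)$. The nonincreasing case is symmetric. $\square$

**Proof (Proposition 6).**

*Parts 1 and 2.* The normal density is log-concave, and Assumption 4.1 holds on $(0,1)$ with $\beta=\rho$. Part 1 follows from Proposition 5.

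With constant $p$, the problem is invariant under $(u,y)\mapsto(1-u,-y)$. Hence $\underline\theta=-\overline\theta$, and each gap in Proposition 4.3 is at most $(1-p)^2D/(2p)$. Both $\overline\theta$ and $B^+(Q_{\rm IPW})=(1-p)(1-\rho)/\sqrt{2\pi}$ lie between $B^+(\underline Q)$ and $B^+(\overline Q)$. This proves part 2.

*Part 3.* The bound $\overline\theta=O(\sqrt{1-\rho})$ follows from Proposition 4.1. For the other claims, let $\sigma=\sqrt{1-\rho^2}$ and regard $s$ as a function of $x=\Phi^{-1}(u)$. The rule $s$ may vary with $\sigma$.

*Step 1: an approximation.* Fix $y$ and write $F_s(y)=\Phi(y+\sigma\xi_s(y))$. Substitute $x=y+\sigma z$ in (2) and divide by $\sigma\phi(y)$. Then $\xi_s(y)$ is the zero of the increasing function

$$j(\xi)=\int s(y+\sigma z)\left[1\{z\le\xi\}-\Phi\Big(\tfrac{(1-\rho)y}{\sigma}-\rho z\Big)\right]\frac{\phi(y+\sigma z)}{\phi(y)}\,dz.$$

Compare it with

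$$j^0(\xi)=\int s(y+\sigma z)\,[1\{z\le\xi\}-\Phi(-z)]\,dz.$$

The function $j^0$ has slope at least $p$, and $|j^0(0)|\le1$. Its zero $\xi_s^0(y)$ therefore satisfies $|\xi_s^0(y)|\le|j^0(0)|/p\le1/p$.

As $\sigma\to0$, we have $(1-\rho)/\sigma\to0$. The density ratio is at most $e^{|yz|}$, and the brackets have Gaussian tails in $z$. By dominated convergence, $j-j^0\to0$ uniformly over $s\in\mathcal S$ and over bounded sets of $\xi$. Hence $\xi_s(y)-\xi_s^0(y)\to0$ uniformly in $s$.

The derivative of the bivariate normal distribution function with respect to the correlation equals its density. So

$$M(y)=\int_\rho^1\frac{e^{-y^2/(1+a)}}{2\pi\sqrt{1-a^2}}\,da\le\frac{\arcsin\sigma}{2\pi}\,e^{-y^2/2}\le\frac\sigma4\,e^{-y^2/2}.$$

By Lemma 1.2, $|F_s-\Phi|/\sigma$ has an integrable bound that does not depend on $s$ or $\sigma$. Dominated convergence in (5) gives, along any sequence of rules,

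$$\frac{\theta(s)}{\sigma}=-\int\xi_s^0(y)\phi(y)\,dy+o(1).\tag{9}$$

*Step 2: threshold rules.* Constant rules give $\theta=0$. Otherwise, let the rule jump at $x_0$. Since $\int[1\{z\le0\}-\Phi(-z)]\,dz=0$, we may subtract $s(y)$ from $s(y+\sigma z)$ in $j^0(0)$. This gives

$$|\xi_s^0(y)|\le\frac1p\int_{|z|\ge|y-x_0|/\sigma}\Phi(-|z|)\,dz.$$

The integral of the right side over $y$ is $O(\sigma)$, uniformly in $x_0$. By (9), $\sup_t|\theta(s_t^\pm)|=o(\sigma)$.

*Step 3: an oscillating rule.* Let $\omega=\sqrt{2\log2}$ and $A(v)=\cos\omega v+\cos2\omega v$. For small $\eta>0$, the rule

$$s(x)=\frac{1+p}{2}\,\big[1+\eta A'(x/\sigma)\big]$$

belongs to $\mathcal S$. Let $Z$ be standard normal and put $v=y/\sigma$. Writing $\Phi(-z)=P(z\le Z)$ turns $j^0(\xi)=0$ into

$$\xi+\eta A(v+\xi)=\eta E[A(v+Z)].$$

The solution $\xi^0$ is a smooth periodic function of $v$ that does not otherwise depend on $\sigma$. Define

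$$C(v)=A(v)-E[A(v+Z)]=\tfrac12\cos\omega v+\tfrac{15}{16}\cos2\omega v.$$

A Taylor expansion in $\eta$ gives, uniformly in $v$,

$$\xi^0=-\eta C+\eta^2A'C-\eta^3\big[(A')^2C+\tfrac12A''C^2\big]+O(\eta^4).$$

Over one period, $C$ and $A'C$ average to zero. The average of $(A')^2C$ is $17\omega^2/64$, and the average of $A''C^2$ is $-31\omega^2/64$. Thus $\xi^0$ averages to

$$-\frac{3\omega^2}{128}\,\eta^3+O(\eta^4).$$

Fix $\eta$ small enough that this is negative. As $\sigma\to0$, the integral in (9) converges to this average by the Riemann–Lebesgue lemma for periodic functions. Hence $\liminf\overline\theta/\sigma>0$. Since $\sigma/\sqrt{1-\rho}\to\sqrt2$, part 3 follows. $\square$
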